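\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\vv}{\mathsf v}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\title{Instance-Optimal Finite Time Order Estimation for LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how long one must experiment on an unknown single-input single-output linear time invariant (LTI) system to learn its effective order, the number of singular values $\sigma_j$ of its $d\times d$ Hankel matrix that exceed a tolerance $\tau$. If inputs of unit power may depend on past outputs, the answer at confidence $1-\delta$ is $\sum_j(\sigma_j-\tau)^{-2}\log(1/\delta)$, up to logarithmic factors, the noise level and a settling time. The lower bound holds for every individual system, and one efficient algorithm attains it from a single trajectory. The algorithm adds imaginary noise to its estimate of the Hankel matrix, counts eigenvalues of the resulting non-Hermitian matrix, and uses the resolvent to shape its input. Its analysis rests on an eigenvalue perturbation theorem that tolerates noise much larger in norm than the gaps to be resolved. On a class of systems where it uses $O(d\log^2d)$ samples, every non-adaptive experiment needs $\Omega(d^2)$. The method also estimates any Hankel singular value without a gap assumption, and is instance-optimal for the largest one.
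\end{abstract}

\section{Introduction}
Order selection, the decision of how many states a model should have, precedes almost every other step in system identification. We study its finite time cost for the system
\begin{align}
X_{t+1}&=AX_t+BU_t+\eta_{t+1},\nonumber\\
Y_t&=CX_t+w_t.\label{lti}
\end{align}
The input $U_t$ and output $Y_t$ are scalar, the state $X_t$ is hidden and has unknown dimension $n$, and $\eta_t,w_t$ are noise. The standard criterion keeps one state for each singular value of the Hankel matrix $[CA^{j+k}B]_{0\le j,k<d}$ above a tolerance $\tau$. We call the resulting number the effective order.

Sarkar, Rakhlin and Dahleh \cite{srd} argued that the amount of data needed to resolve a system is governed by its Hankel singular values rather than by $n$. They showed that about $d^2/\sigma^2$ white inputs resolve a singular value of size $\sigma$. They also proved a lower bound, valid for inputs chosen by feedback, for one pair of three-state systems. This leaves open which function of the singular values, if any, is the true cost for a given system. The usual argument, which estimates the Hankel matrix in operator norm and applies Weyl's inequality, can be far from the answer.

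\begin{example}\label{ex}
Let $Y_t=(1-d^{-1/2})U_{t-1}+w_t$ and $\tau=1$. The only nonzero singular value lies $d^{-1/2}$ below the threshold. Least squares estimates the Hankel matrix with error about $\sqrt{d/T}$, so Weyl's inequality asks for $T\approx d^2$. The top singular value of the estimate is also biased upwards, and thresholding it fails with constant probability until $T\approx d^{3/2}$, whichever fixed input is used (Proposition~\ref{sep}). We will see that $O(d\log^2d)$ samples suffice, with no prior knowledge that the system is this simple.
\end{example}

We show that the cost is $\sum_{j\le d}(\sigma_j-\tau)^{-2}$ up to logarithms. This is what one would pay if the $d$ singular values could be measured separately, one noisy reading per time step. They cannot be, since the singular vectors are unknown and may remain poorly known at the end of the experiment.

\subsection{Related Work}
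Consistency of order estimates based on Hankel singular values is classical; see Bauer \cite{bauer}. Finite time analyses of Hankel-based identification include \cite{oo,srd,lee,dm}. They use white inputs and control the estimated matrix in norm. In particular, the $\tilde O(\sqrt{d/T})$ operator norm rate of Lee \cite{lee} gives the sample size $d/\min_j(\sigma_j-\tau)^2$ for our problem. Djehiche and Mazhar \cite{dm} recover the order by thresholding a nuclear norm penalized estimate.

Adaptive experiments for testing go back to Chernoff \cite{chernoff}. For systems with observed state, finite time optimal excitation is studied by Wagenmaker and Jamieson \cite{wj} and by Ito and Proutiere \cite{ip}. M\"uller and Rojas \cite{mr} treat estimation of the $\Hc_\infty$ norm as a bandit problem over frequencies. Tu, Boczar and Recht \cite{tbr} show that in the worst case this norm is essentially as hard to estimate as the system. Our complexity has the same form as that of the thresholding bandit of Locatelli, Gutzeit and Carpentier \cite{lgc}. There the arms are known and can be sampled directly, whereas a singular value is a nonlinear function of the whole impulse response.

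Several of our tools have precedents. Adding imaginary Gaussian noise to remove bias is a device from measurement error theory, used by Stefanski \cite{stef}. Chen, Cheng and Fan \cite{ccf} showed that eigenvalues of an asymmetrically perturbed low rank matrix are more accurate than its singular values. For matrices with independent entries, bounds on the spectral radius by sums of variances appear in \cite{bbk}. Our perturbation theorem allows arbitrary correlations and an arbitrary spectrum, and the Hankel problem requires both. The use of subharmonic functions in spectral theory is standard \cite{ransford}, as is the displacement structure \cite{gko} behind our lower bound.

\section{Mathematical Preliminaries}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\rho(\cdot)$ for the spectral radius. The imaginary unit is $\ii$, and $c$ is a positive absolute constant whose value may vary. For a square matrix $P$, $n_+(P)$ is the number of eigenvalues with positive real part, counted with algebraic multiplicity.

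\begin{definition}
Fix $d\ge1$. For a sequence $g$ let $\Hc(g)=[g_{j+k}]_{0\le j,k<d}$. If $g$ is real, this matrix is symmetric. Denote its singular values by $\sigma_1\ge\dots\ge\sigma_d\ge0$. For $\tau>0$ and $\epsilon\ge0$, the \emph{effective order} and the \emph{complexity} are
\[
r_\tau=\#\{j:\sigma_j>\tau\},\qquad
\Cc(\tau,\epsilon)=\sum_{j=1}^d\frac1{(\sigma_j-\tau)^2+\epsilon^2},\qquad \Cc(\tau)=\Cc(\tau,0).
\]
\end{definition}
For the true impulse response $g_s=CA^sB$ we write $\Hc=\Hc(g)$. This is the matrix $\Hc_{0,d,d}$ of \cite{srd}. If the realization is minimal, $d\ge n$ and $\tau<\sigma_n$, then $r_\tau=n$. If $g_s=0$ for $s\ge d$, then by the Adamjan--Arov--Krein theorem \cite{aak}, $r_\tau$ is the least order of a stable model within $\tau$ of the system in Hankel norm.

\begin{definition}
A random matrix is \emph{circular Gaussian} if it is a finite sum $W=\sum_\alpha\zeta_\alpha W_\alpha$. Here the $W_\alpha$ are deterministic complex matrices, and the $\zeta_\alpha$ are independent, with independent $\mathcal N(0,1/2)$ real and imaginary parts. Its \emph{one-sided variance} is $\vv(W)=\sup_{\|x\|=1}\Ex\|Wx\|^2$.
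\end{definition}

The following perturbation theorem replaces Weyl's inequality in our analysis.

\begin{thm}\label{pert}
There is an absolute constant $c_0$ with the following property. Let $S$ be a $d\times d$ Hermitian matrix with eigenvalues $\lambda_j$, and let $Z$ be circular Gaussian. Let $\gamma\ge0$ be such that $R=(S-\ii\gamma I)^{-1}$ exists, and let $\ell\ge2+\log d$ be an integer.
\begin{enumerate}
\item[(a)] Suppose $\vv(RZ)\le1/(100\ell)$, and fix $K\ge d$ vectors $f$. With probability at least $1-2K\ell e^{-\ell}$, all of them satisfy
\[
\tfrac12\|Rf\|\le\|(S+Z-\ii\gamma I)^{-1}f\|\le2\|Rf\|.
\]
\item[(b)] Suppose $\gamma=0$ and $\vv(RZ)\le1/(100\ell)$. Then $n_+(S+Z)=n_+(S)$ with probability at least $1-4d\ell e^{-\ell}$.
\item[(c)] Suppose $\gamma>0$ and $\vv(RZ)\le1/(c_0\log^3(2d))$. With probability at least $0.9$,
\[
\#\{j:\lambda_j\ge\gamma\}\le n_+(S+Z)\le\#\{j:\lambda_j>-\gamma\}.
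\]
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:pert}. To make the norm of $W=RZ$ small, one needs both $\Ex W^*W$ and $\Ex WW^*$ to be small. The theorem assumes only the first, and in our application $\|W\|$ can be polynomially large in $d$. Circularity is essential: Example~\ref{ex} shows that (b) fails for real symmetric noise.

\section{Contributions}
Below, $\tilde O$ and $\tilde\Omega$ hide logarithmic factors, the noise level is constant, and an additive settling time is omitted.
\begin{itemize}
\item We give an algorithm that returns $r_\tau$ with probability $1-\delta$ after $\tilde O(\Cc(\tau)\log(1/\delta))$ samples. It decides by itself when to stop, and it is told neither the order nor any singular value gap (Theorem~\ref{upper}).
\item For \emph{every} system, every reliable procedure needs $\tilde\Omega(\Cc(\tau)\log(1/\delta))$ samples. This holds under feedback, and even for procedures designed for that system (Theorem~\ref{lower}). Two systems with the same Hankel singular values are therefore equally hard up to logarithms, wherever their poles lie.
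\item Any singular value $\sigma_k$ can be estimated to within $\epsilon$ from $\tilde O(\Cc(\sigma_k,\epsilon)\log(1/\delta))$ samples, with no gap assumption. For $k=1$ this is again optimal for every system (Corollaries~\ref{sv} and~\ref{svlower}).
\item The complexity $\Cc(\tau)$ never exceeds the earlier sample size $d/\min_j(\sigma_j-\tau)^2$, and it can be smaller by a factor of order $d$. Non-adaptive inputs cannot attain it, and neither can ordinary singular value thresholding under any fixed input (Proposition~\ref{sep}).
\end{itemize}

\section{Problem Formulation and Discussion}
\subsection{Data Generation}
Start \eqref{lti} at rest, with $U_t=0$ and $\eta_t=0$ for $t\le0$. With $h_s=(CA^s)^\top$,
\begin{equation}\label{io}
Y_t=\sum_{s\ge0}g_sU_{t-1-s}+V_t,\qquad V_t=w_t+\sum_{s\ge0}h_s^\top\eta_{t-s}.
\end{equation}
From now on a system is any pair $M=(g,h)$ of real sequences that generates data by \eqref{io} and satisfies the following assumptions. Both sequences are unknown.

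\begin{assumption}\label{noise}
The $w_t$ and $\eta_t$ are independent and standard Gaussian. A number $\nu$ is known such that $1+\|\sum_sh_se^{\ii s\omega}\|^2\le\nu^2$ for all $\omega$.
\end{assumption}
\begin{assumption}\label{memory}
An integer $L\ge2d$ is known such that $g_s=0$ and $h_s=0$ for $s\ge L$.
\end{assumption}

Without process noise we may take $\nu=1$. We allow the \emph{active and bounded} inputs of \cite{srd}: $U_t$ may depend on earlier data and on private randomness, and $\Ex U_t^2\le1$ for all $t$. A procedure may stop at a time of its choosing, after which its input is zero.

Given the private randomness, the process noise and the earlier outputs, $Y_t$ is Gaussian with variance one. Let $m_t$ and $m_t'$ be its conditional means under two systems. By the chain rule and data processing, the laws $P,P'$ of the first $T$ steps of any procedure satisfy
\begin{equation}\label{kl}
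\mathrm{KL}(P\,\|\,P')\le\frac12\sum_{t\le T}\Ex_P(m_t-m_t')^2 .
\end{equation}

\begin{remark}[Infinite impulse responses]
For a general stable system, put $\chi=\sum_{s\ge L}(|g_s|+\|h_s\|)$. Truncating $g$ and $h$ at lag $L$ leaves $\Hc$ unchanged, and $\Ex(m_t-m_t')^2\le\chi^2$. By \eqref{kl} and Pinsker's inequality, guarantees up to time $T$ for the truncated system transfer to the original one, with additional failure probability $\chi\sqrt T/2$. Under exponential decay, $L$ therefore needs to exceed the time constant only by a logarithmic factor. It enters our bounds additively and inside logarithms.
\end{remark}

\section{Algorithmic Details}
For $a\in\mathbb Z_L$ let $\omega_a=2\pi a/L$ and $f_a=(e^{\ii\omega_at})_{0\le t<d}$. Then
\begin{equation}\label{frame}
\|f_a\|^2=d,\qquad \frac1L\sum_af_af_a^*=I.
\end{equation}
The discrete Fourier transform (DFT) of $x\in\mathbb C^L$ is $\tilde x_a=\sum_{0\le t<L}x_te^{-\ii\omega_at}$. A \emph{design} is a vector of positive numbers $\Phi_a=\Phi_{-a}$, and $\bar\Phi=L^{-1}\sum_a\Phi_a$ is its energy. The method has three parts.
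\begin{itemize}
\item[(a)] Hankel submatrix estimation: given a design, produce an estimate of $\Hc$ whose error is circular Gaussian.
\item[(b)] Model selection: learn a good design in stages, then count eigenvalues.
\item[(c)] Singular value recovery: locate $\sigma_k$ by bisection on the threshold.
\end{itemize}

\subsection{Hankel Submatrix Estimation}
A record taken with zero input supplies an independent copy of the noise. Using it as an imaginary part makes the error exactly circular, although the noise spectrum is unknown.

\begin{alg}[$\mathrm{Probe}(\Phi)$]\leavevmode
\begin{enumerate}
\item Set $J=\lceil\bar\Phi/L\rceil$. Let $u\in\mathbb R^L$ be a uniformly random cyclic shift of the sequence with DFT $\sqrt{\Phi_a/J}$.
\item Apply $u$ for $J+1$ periods. Let $y\in\mathbb R^L$ be the average of the last $J$ periods of output.
\item Apply zero input for $J+1$ periods, and define $y'$ in the same way.
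\item Let $\hat g\in\mathbb C^L$ have DFT $e^{\ii\omega_a}(\tilde y_a+\ii\tilde y'_a)/\tilde u_a$. Return $\hat\Hc=\Hc(\hat g)$.
\end{enumerate}
\end{alg}

\begin{lem}\label{probe}
$\mathrm{Probe}(\Phi)$ uses bounded inputs and at most $2\bar\Phi+4L$ steps. Conditionally on the past and on the shift, $Z=\hat\Hc-\Hc$ is circular Gaussian, and every fixed $d\times d$ matrix $R$ satisfies
\[
\vv(RZ)\le2\nu^2\max_a\frac{\|Rf_a\|^2}{\Phi_a}.
\]
\end{lem}
\begin{proof}
The duration is $2(J+1)L$. By Parseval's identity the average power of $u$ is $\bar\Phi/(JL)\le1$. Because of the random shift, this is also the second moment of each input sample in Step 2.

By Assumption~\ref{memory}, the retained outputs of each record depend only on inputs and noise from that record. Hence $\tilde y_a=e^{-\ii\omega_a}\tilde g_a\tilde u_a+\tilde v_a$, where $v$ and $y'$ are independent, identically distributed centered Gaussian vectors. By Assumption~\ref{noise} their covariance is at most $(\nu^2/J)I$. Put $\xi=v+\ii y'$. Since $2d-2<L$, Fourier inversion gives
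\[
Z=\frac1L\sum_a\frac{e^{\ii\omega_a}\tilde\xi_a}{\tilde u_a}\,f_af_a^\top .
\]
This is complex linear in $\xi$, so it is circular Gaussian. For any coefficients $k_a$ we have $\Ex|\sum_ak_a\tilde\xi_a|^2\le(2\nu^2L/J)\sum_a|k_a|^2$. Applying this to each coordinate of $RZx$ yields
\[
\Ex\|RZx\|^2\le\frac{2\nu^2}L\sum_a\frac{\|Rf_a\|^2}{\Phi_a}\,|f_a^\top x|^2,
\]
and \eqref{frame} completes the proof.
\end{proof}

\subsection{Model Selection}
We count the eigenvalues of $\Hc$ above $\tau$. Those below $-\tau$ are counted by a second run in which all outputs are negated. Let $(\lambda_j,q_j)$ be the eigenpairs of $\Hc$, with $q_j$ real and orthonormal, and define
\begin{equation}\label{phi}
\phi_a(\gamma)=\|(\Hc-(\tau+\ii\gamma)I)^{-1}f_a\|^2=\sum_j\frac{|q_j^\top f_a|^2}{(\lambda_j-\tau)^2+\gamma^2}.
\end{equation}
By Lemma~\ref{probe} and Theorem~\ref{pert}(b), a design equal to a logarithmic multiple of $\nu^2\phi(0)$ suffices. Moreover $\bar\phi(0)\le\Cc(\tau)$. This design is unknown, so we approach it from large $\gamma$, where $\phi_a(\gamma)\le d/\gamma^2$. Halving $\gamma$ increases $\phi(\gamma)$ by at most a factor of four, and Theorem~\ref{pert}(a) then lets us estimate it afresh.

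\begin{alg}[$\mathrm{Count}(\tau,\epsilon,\delta)$]\label{count}
Set $b_a=1$ for all $a$. For $s=0,1,2,\dots$:
\begin{enumerate}
\item Set $\gamma=2^{-s}\sqrt d$, $\ell=\lceil2\log(8L(s+1)^2/\delta)\rceil$ and $\hat\Hc=\mathrm{Probe}(400\nu^2\ell\,b)$.
\item If $\gamma^2\bar b\le1/2$, return $n_+(\hat\Hc-\tau I)$.
\item If $\gamma\le\epsilon$, make $2\ell+1$ calls $\hat\Hc'=\mathrm{Probe}(2c_0\nu^2\log^3(2d)\,b)$ and return the median of the values $n_+(\hat\Hc'-\tau I)$.
\item For $0\le a\le L/2$, set $b_a=b_{-a}=16\,\|(\hat\Hc-(\tau+\ii\gamma)I)^{-1}f_a\|^2$.
\end{enumerate}
\end{alg}
Let $\hat r$ be the sum of the results of the two runs. The computation consists of Fourier transforms, and of inverses and eigenvalues of $d\times d$ matrices.

\begin{thm}\label{upper}
Let $0\le\epsilon<\tau$ and $0<\delta<1/2$. Put $\Cc=\Cc(\tau,\epsilon)$, $s_*=\log_2(2+d\,\Cc)$ and $\ell_*=\log(Ls_*/\delta)$. For every system, the following holds with probability at least $1-\delta$. Any returned value satisfies
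\[
r_{\tau+\epsilon}\le\hat r\le r_{\tau-\epsilon},
\]
and if $\Cc<\infty$, a value is returned within
\[
c\,\nu^2(1+\Cc)\,\ell_*\log^p(2d)+cL(s_*+\ell_*)
\]
steps. Here $p=1$ if $\epsilon=0$, and $p=3$ otherwise.
\end{thm}
The proof is in Appendix~\ref{app:upper}. With $\epsilon=0$ the algorithm returns $r_\tau$ exactly. A positive $\epsilon$ keeps the cost bounded when singular values crowd the threshold.

\subsection{Singular Value Recovery}
\begin{cor}\label{sv}
Suppose a bound $\beta\ge\sigma_1$ is known, and let $0<\epsilon<\beta/2$ and $1\le k\le d$. With probability at least $1-\delta$, $\sigma_k$ can be estimated to within $\epsilon$ in
\[
\tilde O\big((\nu^2(1+\Cc(\sigma_k,\epsilon))+L)\log(1/\delta)\big)
\]
steps. The hidden factor is polylogarithmic in $L$, $\beta/\epsilon$ and $2+\Cc(\sigma_k,\epsilon)$.
\end{cor}
\begin{proof}
Maintain an interval containing $\sigma_k$, initially $[0,\beta]$. While its width $w$ exceeds $2\epsilon$, apply Theorem~\ref{upper} at its midpoint $\tau$ with tolerance $w/4$. If $\hat r\ge k$, then $\sigma_k>\tau-w/4$. Otherwise $\sigma_k\le\tau+w/4$. In both cases the width shrinks by a factor $3/4$. There are at most $c\log(\beta/\epsilon)$ rounds, and we divide $\delta$ among them. Since $|\tau-\sigma_k|\le w/2$ and $\epsilon<w/2$,
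\[
(\sigma_j-\sigma_k)^2+\epsilon^2\le12\big((\sigma_j-\tau)^2+w^2/16\big).
\]
Thus each round has complexity at most $12\,\Cc(\sigma_k,\epsilon)$. Return the final midpoint.
\end{proof}
If $\sigma_k$ is at distance at least $\Delta$ from the other singular values, then $\Cc(\sigma_k,\epsilon)\le\epsilon^{-2}+d\Delta^{-2}$. The size of the Hankel matrix then no longer multiplies the cost of accuracy.

\subsection{Order Estimation Lower Bound}
We now show that $\Cc(\tau)$ cannot be improved on any system, beyond logarithmic factors.

\begin{thm}\label{lower}
Let $M$ be a system with $\Cc(\tau)<\infty$, and let $0<\delta<1/4$. There is a set of at most $4d$ systems, with the same $h$ and $L$ as $M$ and with effective orders different from $r_\tau(M)$, for which the following holds. Suppose a procedure with active and bounded inputs returns $r_\tau(M)$ by time $T$ with probability at least $1-\delta$ under $M$, and with probability at most $\delta$ under each system in the set. Then
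\[
T\ge\frac{\Cc(\tau)}{c\log^3(2d)}\,\log\frac1{4\delta}.
\]
\end{thm}
The proof is in Appendix~\ref{app:lower}, and we outline it here. Up to a factor of two, $\Cc(\tau)$ is the squared Frobenius norm of a resolvent of $\Hc$. The Hankel structure forces this norm to be accounted for by the operator norms of diagonal blocks indexed by frequency bands. For each band we build a perturbation, concentrated on that band, that moves a singular value to $\tau$. A reliable experiment must detect all of these perturbations, and the energies it needs in different bands add up.

\begin{cor}\label{svlower}
Let $M$ satisfy $\sigma_1+2\epsilon<\beta$. Consider a procedure that, on every system with $\sigma_1\le\beta$, returns an estimate of $\sigma_1$ with error above $\epsilon$ with probability at most $\delta<1/4$. If on $M$ it returns an $\epsilon$-accurate estimate by time $T$ with probability at least $1-\delta$, then
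\[
T\ge\frac{\Cc(\sigma_1,\epsilon)}{c\log^3(2d)}\log\frac1{4\delta}.
\]
\end{cor}

Finally, we compare with non-adaptive inputs and with ordinary thresholding.

\begin{prop}\label{sep}
Let $d\ge4$, $L=2d$, $h=0$ and $\tau=1$. Let $\mathcal F$ be the class of systems with $\Cc(1)\le3d$, on which Algorithm~\ref{count} uses $O(d\log^2d)$ samples for fixed $\delta$.
\begin{enumerate}
\item[(a)] Suppose $T$ bounded inputs are chosen without seeing the outputs. If some estimator finds $r_1$ with probability at least $3/4$ throughout $\mathcal F$, then $T\ge d^2/128$.
\item[(b)] The system of Example~\ref{ex} belongs to $\mathcal F$. Take any deterministic input of energy at most $d^{3/2}/4$ and any real linear unbiased estimate $\hat g$, such as least squares. Thresholding the singular values of $\Hc(\hat g)$ at $1$ gives the wrong order with probability at least $1/24$.
\end{enumerate}
\end{prop}

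\section{Discussion}
For order selection with active inputs, the Hankel singular values determine the sample complexity, as suggested in \cite{srd}. They do so through the sum $\sum_j(\sigma_j-\tau)^{-2}$. Singular values near zero contribute the cost of ruling out hidden resonances, and those near the threshold contribute the cost of resolving them. The two costs add, whereas an operator norm analysis multiplies them.

Some gaps remain. Our bounds differ by logarithms, by the settling time and, under process noise, by $\nu^2$. The lower bound concerns the finite Hankel matrix and uses its symmetry, so the complexity of the multivariable problem is open. The upper bound uses Gaussian noise. We also estimate only the order and the singular values. Whether the parameters of an optimal reduced model can be learned at a comparable cost is not settled here.

\appendix
\section{Eigenvalue Perturbation Results}\label{app:pert}
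\begin{lem}\label{moments}
Let $W$ be circular Gaussian, let $D_1,\dots,D_j$ be deterministic matrices of norm at most one, and let $\|x\|=1$. For every integer $q\ge1$,
\[
\Ex\|D_1WD_2W\cdots D_jWx\|^{2q}\le(jq)!\,\vv(W)^{jq}.
\]
\end{lem}
\begin{proof}
Let $z_\alpha$ be vectors indexed by tuples $\alpha=(\alpha_1,\dots,\alpha_N)$. A product of two unconjugated $\zeta$'s has mean zero. So in Wick's formula only pairings of a $\zeta$ with a $\bar\zeta$ contribute, and
\[
\Ex\Big\|\sum_\alpha\zeta_{\alpha_1}\cdots\zeta_{\alpha_N}z_\alpha\Big\|^2=\sum_{\pi}\sum_\alpha\langle z_\alpha,z_{\alpha\circ\pi}\rangle\le N!\sum_\alpha\|z_\alpha\|^2.
\]
Here $\pi$ runs over permutations of $N$ elements, and the last step is Cauchy--Schwarz. Apply this with $N=jq$ to the $q$-th tensor power of $D_1W\cdots D_jWx$. Then
\[
\sum_\alpha\|z_\alpha\|^2=\Big(\sum_{\alpha_1,\dots,\alpha_j}\|D_1W_{\alpha_1}\cdots D_jW_{\alpha_j}x\|^2\Big)^q\le\vv(W)^{jq},
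\]
by $j$ applications of $\sum_\alpha\|W_\alpha y\|^2=\Ex\|Wy\|^2\le\vv(W)\|y\|^2$.
\end{proof}

\begin{lem}\label{path}
Let $\ell\ge2+\log d$ be an integer and let $W$ be a $d\times d$ circular Gaussian matrix with $\vv(W)\le1/(100\ell)$. Let $D(u)$, $u\in\mathbb R$, be a deterministic $C^1$ path with $\|D(u)\|\le1$, $D(u)\to0$ as $u\to-\infty$, and $\int\|D'(u)\|\,du\le16d$. With probability at least $1-4d\ell e^{-\ell}$, $\rho(D(u)W)<1$ for all $u$.
\end{lem}
\begin{proof}
The derivative of $(D(u)W)^\ell$ is a sum of $\ell$ products. Apply Lemma~\ref{moments} with $q=1$ to the coordinate vectors. It shows that each product has expected Frobenius norm at most $\|D'(u)\|\sqrt{d\,\ell!\,\vv(W)^\ell}\le\|D'(u)\|\sqrt d\,10^{-\ell}$. Integrating,
\[
\Ex\sup_u\|(D(u)W)^\ell\|_F\le16\,\ell d^{3/2}10^{-\ell}\le4d\ell e^{-\ell}.
\]
If the supremum is below one, so are all the spectral radii. Markov's inequality finishes the proof.
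\end{proof}

\begin{proof}[Proof of Theorem~\ref{pert}(a)]
Put $W=RZ$. For $1\le j\le\ell$, choose $q$ with $N=jq\in[\ell,2\ell)$. For a unit vector $x$, Lemma~\ref{moments} gives
\[
\Pb(\|W^jx\|>4^{-j})\le(16N\vv(W))^N\le0.32^N\le e^{-\ell}.
\]
Use this for $j<\ell$ with each nonzero $f$ and $x=Rf/\|Rf\|$, and for $j=\ell$ with the coordinate vectors. There are at most $2K\ell$ exceptional events. Outside them $\|W^\ell\|\le\sqrt d\,4^{-\ell}\le1/4$, and for each $x=Rf/\|Rf\|$ the norm of $\sum_{0\le j<\ell}(-W)^jx$ lies in $[2/3,4/3]$. Since
\[
(I+W)^{-1}=(I-(-W)^\ell)^{-1}\sum_{0\le j<\ell}(-W)^j,
\]
we get $8/15\le\|(I+W)^{-1}x\|\le16/9$. Finally, $(S+Z-\ii\gamma I)^{-1}=(I+W)^{-1}R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pert}(b)]
Put $W=S^{-1}Z$ and $D(u)=S(S-\ii uI)^{-1}$. In an eigenbasis of $S$, the matrix $D(u)$ is diagonal with entries $\lambda_j/(\lambda_j-\ii u)$. Each entry has modulus at most one, vanishes at infinity, and has total variation $\int|\lambda_j|/(\lambda_j^2+u^2)\,du=\pi$. So Lemma~\ref{path} applies. On its event,
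\[
S+tZ-\ii uI=(S-\ii uI)(I+tD(u)W)
\]
is invertible for all $u\in\mathbb R$ and $t\in[0,1]$. No eigenvalue of $S+tZ$ meets the imaginary axis, so $n_+(S+tZ)$ is constant in $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pert}(c)]
By scaling, take $\gamma=1$. We first confine the eigenvalues to a thin region around the real axis, and then show that they cannot travel far along it.

\emph{Confinement.} Put $\vartheta=1/(2\log(80d))$. The function $\sinh$ maps the strip $|\Im\mu|<\vartheta$ conformally onto a region $\Omega\supset\mathbb R$. The boundary of $\Omega$ consists of the two curves $z(u)=\sinh(u\pm\ii\vartheta)$. On them $|\Im z|=\cosh u\sin\vartheta$ and $|z-\ii|\le2\cosh u$. Hence, for real $\lambda$,
\[
\Big|\frac{\lambda-\ii}{\lambda-z(u)}\Big|\le1+\frac2{\sin\vartheta}\le\frac4\vartheta .
\]
For either curve set
\[
D(u)=\frac\vartheta4(S-\ii I)(S-z(u)I)^{-1},\qquad W=\frac4\vartheta RZ,
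\]
so that $D(u)W=(S-z(u)I)^{-1}Z$. Then $\|D(u)\|\le1$, and $D$ vanishes at infinity. In an eigenbasis of $S$, the real and imaginary parts of each diagonal entry of $D$ are rational functions of $e^u$ of degree at most four. Unless constant, each takes any value in $[-1,1]$ at most four times, so its total variation is at most $8$. Thus $\int\|D'\|\le16d$.

Choose an integer $\ell'$ with $2+\log d\le\ell'\le c\log(2d)$ and $8d\ell'e^{-\ell'}\le1/20$. For $c_0$ large enough, $\vv(W)\le1/(100\ell')$. By Lemma~\ref{path}, with probability at least $0.95$ we have $\rho((S-zI)^{-1}Z)<1$ on both curves. Fix such a $Z$. For complex $|t|\le1$, the matrix $S+tZ$ has no eigenvalue on $\partial\Omega$. By continuity from $t=0$, all its eigenvalues lie in $\Omega$.

\emph{Matching.} Write these eigenvalues as $\sinh\mu_j(t)$, with $|\Im\mu_j(t)|<\vartheta$ and $\sinh\mu_j(0)=\lambda_j$. Define
\[
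\psi(t)=\min_\pi\sum_{j=1}^d\Re\cosh\frac{\mu_{\pi(j)}(t)-\mu_j(0)}\vartheta ,
\]
where $\pi$ runs over permutations. This function does not depend on how the eigenvalues are labelled, and it is continuous on the closed unit disc. Outside a finite set of $t$, the eigenvalues are locally holomorphic in $t$ \cite[Chapter II, \S1]{kato}. There $\psi$ is locally a minimum of harmonic functions, hence superharmonic. Finite sets are removable for continuous superharmonic functions \cite[\S3.6]{ransford}. The mean of $\psi$ over $|t|=1$ is therefore at most $\psi(0)\le d$.

For real $x$ and $|y|\le1$ we have $\Re\cosh(x+\ii y)=\cosh x\cos y\ge e^{|x|}/4$. In particular $\psi>0$, so $\psi(t)\le20d$ on at least $95\%$ of the circle. For such $t$ there is a permutation $\pi$ with
\[
|\Re\mu_{\pi(j)}(t)-\mu_j(0)|\le\vartheta\log(80d)=\tfrac12\qquad\text{for all }j.
\]
If $|\lambda_j|\ge1$, then $|\mu_j(0)|>1/2$. Also $\Re\sinh\mu$ has the sign of $\Re\mu$ in the strip. So the real part of the matched eigenvalue has the sign of $\lambda_j$, and the claimed inequalities hold for $S+tZ$. For $t$ uniform on the circle and independent of $Z$, they hold with probability at least $0.95^2>0.9$. Since $tZ$ has the same law as $Z$, the proof is complete.
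\end{proof}

\section{Model Selection Results: Proof of Theorem~\ref{upper}}\label{app:upper}
We analyze the run for $\Hc$; the run for $-\Hc$ is identical. Let $\gamma_s,\ell_s,b^{(s)}$ be the values used in Step 1 of stage $s$, and put $S=\Hc-\tau I$. By \eqref{frame}, \eqref{phi} and $|\lambda_j-\tau|\ge\big||\lambda_j|-\tau\big|$,
\begin{equation}\label{phifacts}
\begin{gathered}
\phi_{-a}=\phi_a,\qquad\phi_a(\gamma/2)\le4\phi_a(\gamma),\\
\bar\phi(\gamma)=\sum_j\frac1{(\lambda_j-\tau)^2+\gamma^2}\le\min\{\Cc(\tau,\gamma),\,d/\gamma^2\}.
\end{gathered}
\end{equation}

\emph{Correctness.} We maintain the invariant $b^{(s)}_a\ge\phi_a(\gamma_s)$ for all $a$. It holds at $s=0$ because $\phi_a(\sqrt d)\le1$. Condition on a history that reaches stage $s$ with the invariant intact. This history determines which of Steps 2--4 is executed. In each case we apply Lemma~\ref{probe} and Theorem~\ref{pert} conditionally on the random shifts.

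If Step 2 is executed, then $\gamma_s^2\bar\phi(\gamma_s)\le1/2$, which forces $|\lambda_j-\tau|\ge\gamma_s$ for every $j$. Thus $S$ is invertible and $\phi_a(0)\le2\phi_a(\gamma_s)\le2b_a^{(s)}$. Lemma~\ref{probe} gives $\vv(S^{-1}Z)\le1/(100\ell_s)$. By Theorem~\ref{pert}(b), the output equals $\#\{j:\lambda_j>\tau\}$ except with probability $4d\ell_se^{-\ell_s}$.

If Step 3 is executed, Lemma~\ref{probe} verifies the hypothesis of Theorem~\ref{pert}(c) with $\gamma=\gamma_s\le\epsilon$. The calls are independent. Each returns, with probability at least $0.9$, a value between $\#\{j:\lambda_j>\tau+\epsilon\}$ and $\#\{j:\lambda_j>\tau-\epsilon\}$. By the Chernoff bound, the median leaves this range with probability at most $0.6^{2\ell_s+1}\le e^{-\ell_s}$.

If Step 4 is executed, Lemma~\ref{probe} verifies the hypothesis of Theorem~\ref{pert}(a) with $\gamma=\gamma_s$ and $K=L$. Except with probability $2L\ell_se^{-\ell_s}$,
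\begin{equation}\label{update}
4\phi_a(\gamma_s)\le b_a^{(s+1)}\le64\phi_a(\gamma_s)\qquad\text{for all }a.
\end{equation}
By \eqref{phifacts} the invariant then holds at stage $s+1$.

In all three cases the failure probability is at most $2L\ell_se^{-\ell_s}\le2Le^{-\ell_s/2}\le\delta/(4(s+1)^2)$. The sum over all stages of both runs is below $\delta$. Since $\tau-\epsilon>0$, adding the two outputs gives $r_{\tau+\epsilon}\le\hat r\le r_{\tau-\epsilon}$.

\emph{Duration.} Assume that no failure occurs and that $\Cc<\infty$. If stage $s\ge1$ is reached, then $\gamma_{s-1}>\epsilon$. So \eqref{phifacts} and \eqref{update} give
\[
\bar b^{(s)}\le64\min\{\Cc,4^{s-1}\},\qquad\gamma_s^2\,\bar b^{(s)}\le64\,d\,\Cc\,4^{-s}.
\]
The run therefore ends no later than the first $s\ge1$ with $4^s\ge128\,d\,\Cc$. There are at most $cs_*$ stages, and $\ell_s\le c\ell_*$ in each of them. In $\sum_{s\ge1}\bar b^{(s)}$, the stages with $4^{s-1}\le\Cc$ contribute at most $c\,\Cc$, and there are at most $c\log(2d)$ other stages. Hence
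\[
\sum_{s\ge0}\bar b^{(s)}\le1+c\,\Cc\log(2d).
\]
By Lemma~\ref{probe}, all executions of Step 1 together take at most $c\nu^2(1+\Cc)\ell_*\log(2d)+cLs_*$ steps. Step 3 is executed at most once, and only if $\epsilon>0$. It takes at most $c\ell_*(\nu^2(1+\Cc)\log^3(2d)+L)$ steps. \qed

\section{Order Estimation Lower Bound}\label{app:lower}
For a finite sequence $x$, write $x(\omega)=\sum_tx_te^{-\ii t\omega}$. Since $\|(\Hc-\tau I)^{-1}\|_F^2+\|(\Hc+\tau I)^{-1}\|_F^2\ge\Cc(\tau)$, we can fix $\tau'\in\{\tau,-\tau\}$ such that
\[
R=(\Hc-\tau'I)^{-1}\qquad\text{satisfies}\qquad\|R\|_F^2\ge\Cc(\tau)/2 .
\]
For $1\le a\le d$ define
\[
\theta_a=\frac{\pi a}{d+1},\qquad p_a=(e^{\ii(t+1)\theta_a})_{0\le t<d},\qquad s_a=\sqrt{\tfrac2{d+1}}\,\Im p_a .
\]
Let $\mathcal J$ be the matrix with ones on the first sub- and superdiagonal and zeros elsewhere. The $s_a$ form an orthonormal eigenbasis of $\mathcal J$, with eigenvalues $x_a=2\cos\theta_a$. For a set $E\subset\{1,\dots,d\}$ put
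\[
P_E=\sum_{a\in E}s_as_a^\top,\qquad\kappa_E=\|P_ERP_E\|.
\]
Let $\mathcal E$ be the family, with repetitions, of all singletons and all nonempty sets
\[
(k2^j,(k+3)2^j]\cap\{1,\dots,d\},\qquad j,k\ge0,\quad 2^j<d .
\]
It has at most $4d$ members, and each index lies in at most $1+3\lceil\log_2d\rceil$ of them.

\begin{lem}\label{bands}
$\|R\|_F^2\le324\sum_{E\in\mathcal E}\kappa_E^2$.
\end{lem}
\begin{proof}
For $0<j,k<d-1$, the $(j,k)$ entries of $\mathcal J\Hc$ and $\Hc\mathcal J$ both equal $g_{j+k-1}+g_{j+k+1}$. Their difference is supported on two rows and two columns, so it has rank at most four. The same holds for $\mathcal JR-R\mathcal J=-R(\mathcal J\Hc-\Hc\mathcal J)R$. With $R_{ab}=s_a^\top Rs_b$, the matrix $[(x_a-x_b)R_{ab}]_{a,b\in E}$ therefore has rank at most four.

Let $\Delta_E=\max_{a,b\in E}|x_a-x_b|$. After centering the $x_a$, the last matrix is the commutator of $[R_{ab}]_{a,b\in E}$ with a diagonal matrix of norm $\Delta_E/2$. Its operator norm is thus at most $\Delta_E\kappa_E$, and
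\begin{equation}\label{comm}
\sum_{a,b\in E}(x_a-x_b)^2R_{ab}^2\le4\Delta_E^2\kappa_E^2 .
\end{equation}

Given $a<b$, choose $j$ with $2^j\le b-a<2^{j+1}$ and $k$ with $k2^j<a\le(k+1)2^j$. Assign $(a,b)$ and $(b,a)$ to the corresponding set $E$, which contains both indices. The interval $[\theta_a,\theta_b]$ occupies a fraction $\alpha\ge1/3$ of $\Theta=[\theta_{\min E},\theta_{\max E}]$. It is the image of $\Theta$ under a map $\theta\mapsto\alpha\theta+(1-\alpha)\theta_*$ with $\theta_*\in\Theta$. The sine is concave and nonnegative on $\Theta$, so
\[
x_a-x_b=2\int_{\theta_a}^{\theta_b}\sin\theta\,d\theta\ge2\alpha^2\int_\Theta\sin\theta\,d\theta\ge\Delta_E/9 .
\]
By \eqref{comm}, the pairs assigned to $E$ contribute at most $324\kappa_E^2$ to $\sum R_{ab}^2$. The diagonal terms are $R_{aa}^2=\kappa_{\{a\}}^2$.
\end{proof}

Adding a suitable multiple of $P_E$ to $\Hc$ creates the eigenvalue $\tau'$, but $P_E$ is not a Hankel matrix. The next proof replaces it by a Hankel matrix with the same action on the one vector that matters.

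\begin{prop}\label{alternatives}
There is a random real sequence $g'$, taking at most $4d$ values and supported on lags below $L$, whose effective order always differs from that of $g$, and for which
\[
\sup_\omega\Ex|g'(\omega)-g(\omega)|^2\le\frac{c\log^3(2d)}{\Cc(\tau)} .
\]
\end{prop}
\begin{proof}
Discard the sets with $\kappa_E=0$, and fix one of the others. Choose a real unit vector $y=P_Ey$ with $P_ERy=\mu y$ and $|\mu|=\kappa_E$. Put $v=Ry\ne0$. Then $(\Hc-\tau'I)v=y$ and $P_Ev=\mu y$.

For $a\in E$ let $z_a=\Im(p_a^\top v)/(p_a^\top v)$, or $z_a=0$ if the denominator vanishes. Then $|z_a|\le1$. Because $v$ is real,
\[
\Im(z_ap_ap_a^\top)\,v=\Im(p_a^\top v)\,\Im p_a=\tfrac{d+1}2\,s_as_a^\top v .
\]
Each $\Im(z_ap_ap_a^\top)$ is a real Hankel matrix. Define
\[
e^E_t=-\frac2{(d+1)\mu}\sum_{a\in E}\Im\big(z_ae^{\ii(t+2)\theta_a}\big)\quad\text{for }0\le t\le2d-2,
\]
and $e_t^E=0$ for larger $t$. Then $\Hc(e^E)v=-\mu^{-1}P_Ev=-y$, so $\Hc(g+e^E)v=\tau'v$. Thus $\tau$ is a singular value of $\Hc(g+e^E)$.

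Next we bound the frequency response of $e^E$. Let
\[
\mathcal D(\theta)=\sum_{t=0}^{2d-2}e^{\ii t\theta},\qquad k_a(\omega)=\frac{|\mathcal D(\omega-\theta_a)|+|\mathcal D(\omega+\theta_a)|}{d+1}.
\]
Then $\kappa_E|e^E(\omega)|\le\sum_{a\in E}k_a(\omega)$. On $[-\pi,\pi]$ we have $|\mathcal D(\theta)|\le\min\{2d,\pi/|\theta|\}$, and the points $\pm\theta_a$ are $\pi/(d+1)$-separated on the circle. Hence $\sum_ak_a(\omega)\le c\log(2d)$. The bounded overlap of $\mathcal E$ gives
\[
\sum_E\kappa_E^2|e^E(\omega)|^2\le\Big(\sum_ak_a(\omega)\Big)\sum_E\sum_{a\in E}k_a(\omega)\le c\log^3(2d).
\]
Draw $E$ with probability proportional to $\kappa_E^2$. By Lemma~\ref{bands}, $\sum_E\kappa_E^2\ge\Cc(\tau)/648$, so $g+e^E$ satisfies the required bound.

Finally, for small $\varsigma>0$, the sequences $(1+\varsigma)(g+e^E)$ and $(1-\varsigma)(g+e^E)$ have different effective orders. Let $g'$ be one whose effective order differs from that of $g$. If $\varsigma$ is small enough, the bound persists with a larger absolute constant.
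\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Take the systems $(g',h)$ of Proposition~\ref{alternatives}. Let $U(\omega)$ be the transform of $U_1,\dots,U_T$. By \eqref{kl} and Parseval's identity,
\[
\mathrm{KL}(P_g\|P_{g'})\le\frac12\int_{-\pi}^\pi|g'(\omega)-g(\omega)|^2\,\Ex_g|U(\omega)|^2\,\frac{d\omega}{2\pi}.
\]
The measure $\Ex_g|U(\omega)|^2d\omega/2\pi$ does not depend on $g'$, and its mass is at most $T$. Averaging over $g'$, we find an alternative with $\mathrm{KL}\le cT\log^3(2d)/\Cc(\tau)$.

The Bretagnolle--Huber inequality \cite[Chapter 2]{tsybakov} states that $P(G^c)+P'(G)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $G$. Let $G$ be the event that $r_\tau(M)$ is returned by time $T$. Then $\mathrm{KL}\ge\log(1/(4\delta))$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{svlower}]
Take $\tau=\sigma_1+2\epsilon$, so that $r_\tau=0$ and $\Cc(\tau)\ge\Cc(\sigma_1,\epsilon)/5$. Every alternative in Proposition~\ref{alternatives} has largest singular value above $\tau$. If necessary, move it along the segment towards $g$ until that value lies in $(\tau,\beta]$. This only decreases $|g'(\omega)-g(\omega)|$. An estimate that is $\epsilon$-accurate for $M$ is not $\epsilon$-accurate for any of these alternatives, so the preceding proof applies.
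\end{proof}

\begin{proof}[Proof of Proposition~\ref{sep}]
(a) For integers $1\le a<d/2$, of which there are at least $d/4$, put
\[
g^{a,\pm}_t=(1\pm d^{-1/2})\,\frac2d\cos\frac{2\pi at}d,\qquad0\le t<2d .
\]
The Hankel matrix has two singular values equal to $1\pm d^{-1/2}$, and the rest are zero. So $\Cc(1)=3d-2$, and the two signs give different effective orders. The differences $e^a=g^{a,+}-g^{a,-}$ are orthogonal, with $\|e^a\|^2=16/d^2$. Bessel's inequality, applied to each window of $2d$ inputs, gives
\[
\sum_a\sum_{t\le T}\Ex\Big(\sum_se^a_sU_{t-1-s}\Big)^2\le\frac{16}{d^2}\cdot2dT .
\]
The law of the input does not depend on the system. By \eqref{kl}, some pair therefore has $\mathrm{KL}\le64T/d^2$. Success probability $3/4$ on both members requires total variation at least $1/2$. By Pinsker's inequality this needs $\mathrm{KL}\ge1/2$.

(b) Here $\Cc(1)=2d-1$ and $r_1=0$. The error $\xi=\hat g-g$ is centered Gaussian. By unbiasedness, the weights defining $\hat g_t$ have inner product one with a shifted copy of the input. Cauchy--Schwarz then gives $\Ex\xi_t^2\ge4d^{-3/2}$. So $Q=\sum_{t<d}\xi_t^2$ satisfies $\Ex Q\ge4d^{-1/2}$, and by Gaussianity $\Ex Q^2\le3(\Ex Q)^2$. The Paley--Zygmund inequality gives $\Pb(Q\ge2d^{-1/2})\ge1/12$. By symmetry, this event and $\xi_0\ge0$ hold together with probability at least $1/24$. In that case the first column of $\Hc(\hat g)$ has squared norm at least $(1-d^{-1/2})^2+Q>1$, so thresholding reports a positive order.
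\end{proof}

\end{document}
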